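# Exponential convergence of a trained deep neural network for obstacle problems with regular free boundaries

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a neural network method for the obstacle problem whose analysis includes the optimization error. The gap between the solution and the obstacle is written as the squared positive part of a deep $\mathrm{ReLU}^3$ network. Its hidden features are built from a coarse penalized solution, and the weights entering the last neuron are trained by stochastic gradient descent on a nonconvex loss. We assume smooth data, boundary values strictly above the obstacle, and a nonempty, nondegenerate free boundary without singular points. For analytic data in any fixed dimension $d\ge2$, the method finds the solution and the free boundary to accuracy $\epsilon$ with high probability. The numbers of neurons, samples and exact arithmetic operations are all polynomial in $\log(1/\epsilon)$. For $C^\infty$ data they grow more slowly than every power of $1/\epsilon$. On each of these problems, $hp$ finite elements on straight-sided meshes and $\mathrm{ReLU}^3$ networks with one hidden layer converge at most algebraically. The convergence theorem extends to bilateral problems under the corresponding assumptions.

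**Keywords:** Obstacle problems; Deep neural networks; Optimization error; Exponential convergence; Free boundary

## 1. Introduction

The obstacle problem is the basic model of unilateral contact. A membrane over a bounded domain $\Omega\subset\mathbb R^d$, $d\ge2$, carries a load $f$, is clamped at height $h$ along $\partial\Omega$, and stays above an obstacle $g$. Its displacement satisfies

$$
\begin{cases}
-\Delta u\ge f,\quad u\ge g,\quad(-\Delta u-f)(u-g)=0&\text{in }\Omega,\\
u=h&\text{on }\partial\Omega .
\end{cases}\tag{1}
$$

The edge of the contact set is the free boundary. It is not known in advance, and the second derivatives of $u$ jump across it even for analytic data.

This jump limits classical methods. Linear and quadratic elements have $H^1$ orders $1$ and almost $3/2$ [1,2]. Higher degrees are used in $hp$-adaptive and proximal Galerkin methods [3,4], and the level set method [5] treats the free boundary as an unknown.

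Neural networks can move their breakpoints during training, so one may hope that they avoid this limit. Cheng, Shen, Wang and Liang [6] applied the deep Ritz method [7], with penalty terms and $\mathrm{ReLU}^3$ activations. Under weak smoothness hypotheses, their estimate requires width $O(\epsilon^{-d})$ and $O(\epsilon^{-2d-2}\log(1/\epsilon))$ samples, and it assumes that the optimization error is zero. Other network formulations are studied in [8–12]. Efficient approximants of piecewise smooth functions are known to exist [13], but this does not show that training finds them. We know of no earlier method for (1), neural or classical, whose total cost is proved to be below every power of $1/\epsilon$ for general regular free boundaries.

In this work we construct such a method. We assume smooth data with $h>g$ on $\partial\Omega$, and a nonempty, nondegenerate and regular free boundary. For analytic data, the total cost of accuracy $\epsilon$ in $W^{1,\infty}$ is $O(\log^{38d+67}(1/\epsilon))$. The algorithm starts from zero and receives no information on the position or topology of the contact set. It combines three facts:

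- The function $\sqrt{u-g}$ continues smoothly through the free boundary, with a change of sign.
- Training this function is a nonconvex problem, but its basin of convergence shrinks only polynomially with the degree. The penalized method of [6] can therefore supply a starting point.
- After an integration by parts, every sample of the gradient vanishes at the solution, so sampling does not limit the accuracy.

Several ingredients have precedents. A square root serves as a regular variable for another free boundary problem in [14], and a latent variable enforces the constraint in [4]. We also use exact network representations of polynomials [15], norming sets [16], vanishing gradient noise [17], and the strategy of initialization followed by local descent [18].

The result is asymptotic. Its exponents are large, its constants depend on the problem and on $d$, and arithmetic is exact. The deeper layers are constructed rather than trained. Singular free boundaries are not covered.

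Section 2 describes the method, bounds the approximation, statistical and optimization errors, and proves the main theorem. Section 3 gives lower bounds for other methods and three examples. Section 4 concludes.

## 2. Error analysis of obstacle problems

After scaling, let $\Omega\subset(-1,1)^d$. Put

$$w=u-g,\quad F=-\Delta g-f,\quad h_0=h-g,\quad \Omega_+=\{x\in\Omega:w(x)>0\},\quad\Gamma=\Omega\cap\partial\Omega_+ .$$

Then (1) reads

$$w\ge0,\quad\lambda:=F-\Delta w\ge0,\quad\lambda w=0\quad\text{in }\Omega,\qquad w=h_0\quad\text{on }\partial\Omega. \tag{2}$$

**Assumption 1.**

(a) The boundary $\partial\Omega$ and the function $h$ are $C^\infty$, the functions $f,g$ are $C^\infty$ near $\overline\Omega$, and $h>g$ on $\partial\Omega$.

(b) The set $\Gamma$ is nonempty and $F>0$ on $\Gamma$. Every point of $\Gamma$ is regular, that is, the contact set has positive lower Lebesgue density there.

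We call the data *analytic* if all objects in (a) are real analytic. Assumption 1 is in force throughout this section. The positive constants $c,C$ depend only on $d$ and the problem, and the integer $n$ is larger than a threshold with the same dependence.

Each of the following counts as one operation:

- a real arithmetic operation, comparison or square root;
- an evaluation of $F$, $h_0$ or the outer normal $\nu$;
- a uniform sample from $\Omega$ or $\partial\Omega$;
- a test of whether a cube lies in $\Omega$.

The measures $|\Omega|$ and $|\partial\Omega|$ are given.

Write $[y]_+=\max\{y,0\}$ and $J(v)=\int_\Omega(\frac12|\nabla v|^2+Fv)$. The coarse stage uses the penalized functional of [6], written for the gap:

$$\mathcal L_n(v)=J(v)+n\int_\Omega[-v]_+^2+n\int_{\partial\Omega}(v-h_0)^2 .\tag{3}$$

The refinement stage uses nonnegative functions and Nitsche's boundary term [19,20]:

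$$\mathcal J_n(v)=J(v)+\int_{\partial\Omega}\big(\Lambda(v-h_0)^2-(v-h_0)\partial_\nu v\big),\qquad \Lambda=\Lambda(n)=n^{6d+11}.\tag{4}$$

### 2.1. Deep neural network approximation

Let $\sigma(y)=[y]_+^3$, and define the cubic B-splines

$$b(y)=\frac16\sum_{j=0}^4(-1)^j\binom4j\sigma(y+2-j),\qquad B_{m,i}(x)=\prod_{j=1}^db(mx_j-i_j),\quad i\in\mathbb Z^d .$$

They are nonnegative, and $B_{m,i}(x)=0$ unless $|x-i/m|_\infty<2/m$. For affine $\ell$ they satisfy $\sum_i\ell(i/m)B_{m,i}=\ell$.

Let $\mathbb P_n$ be the space of polynomials of total degree at most $n$, and let $P=\dim\mathbb P_n$. Let $Z_n$ consist of those $x\in n^{-3}\mathbb Z^d$ for which the closed cube with center $x$ and side $n^{-3}$ lies in $\Omega$.

**Definition 1.** A *pilot of order $n$* is a function $a:Z_n\to\mathbb R$ with $|a-w|\le\Lambda^{-9}$ on $Z_n$.

Given a pilot, set

$$X=\{x\in Z_n:a(x)>2n^{-6}\},\qquad I=\{i:\operatorname{dist}_\infty(i/n^2,X)\le3n^{-2}\},\qquad\chi=\sum_{i\in I}B_{n^2,i}.$$

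Let $q=(q_1,\dots,q_P)$ be a basis of $\mathbb P_n$ that is orthonormal for $\sum_{x\in X}p(x)\tilde p(x)$. Lemma 2 shows that this form is definite. The network and its initial weights are

$$\varphi_\theta=\theta\cdot q,\qquad v_\theta=[\chi\varphi_\theta]_+^2,\qquad u_\theta=g+v_\theta,\qquad\theta_0=\sum_{x\in X}\sqrt{a(x)}\,q(x).\tag{5}$$

We have $y^3=\sigma(y)-\sigma(-y)$, and $y,y^2$ are linear combinations of shifted cubes. One layer with a bounded number of neurons can therefore copy a number or multiply two numbers. Forming the monomials by repeated doubling of the degree, we see that a $\mathrm{ReLU}^3$ network computes the features $\chi q_j$ exactly, with depth and width

$$\mathcal D\le C\log n,\qquad\mathcal W\le Cn^{2d}.\tag{6}$$

The last neuron is $[y]_+^2$. After training it may be replaced by two $\mathrm{ReLU}^3$ neurons,

$$\frac{\sigma(y)-\sigma(y-\tau)}{3\tau}=\frac1\tau\int_0^\tau[y-s]_+^2\,ds,\qquad\tau=e^{-n}.\tag{7}$$

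### 2.2. Approximation error

**Lemma 1.** *There is $\varphi_*\in C^\infty(\mathbb R^d)$ such that $w=[\varphi_*]_+^2$ in $\Omega$, $\nabla\varphi_*\neq0$ on $\Gamma$, and*

$$|\varphi_*|\ge c\operatorname{dist}(\cdot,\Gamma),\qquad|F-\Delta(\varphi_*^2)|\le C[-\varphi_*]_+\qquad\text{on }\overline\Omega .\tag{8}$$

*For analytic data, $\varphi_*$ is analytic near $\overline{\Omega_+}$.*

**Proof.** Since $h_0>0$, the set $\Gamma$ is a compact subset of $\Omega$. We use the following classical results.

- Near a regular point with $F>0$, the free boundary is a $C^1$ hypersurface separating $\Omega_+$ from the contact set, and $w$ is $C^2$ up to it from $\Omega_+$ [21].
- Such a free boundary is $C^\infty$ if $F$ is, and analytic if $F$ is [22].
- A solution of a Dirichlet problem for $\Delta$ with smooth data and boundary is smooth up to the boundary. If these are analytic, it extends analytically across the boundary [23].

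Thus $w|_{\Omega_+}$ has a smooth, or analytic, extension $W$ to a neighborhood of $\overline{\Omega_+}$.

Let $\varrho$ be the signed distance to $\Gamma$, positive in $\Omega_+$. Since $W=0$ and $\nabla W=0$ on $\Gamma$, Taylor's formula in normal coordinates gives $W=\varrho^2A$ near $\Gamma$, with $A$ smooth or analytic. On $\Gamma$ we have $2A=\Delta W=F>0$. Define $\varphi_*=\varrho\sqrt A$ near $\Gamma$, and $\varphi_*=\sqrt W$ near the rest of $\overline{\Omega_+}$. Outside a smaller neighborhood, interpolate to the constant $-1$ with a smooth cutoff.

On $\overline\Omega$, this function vanishes only on $\Gamma$, where its gradient is nonzero. This gives the first inequality. The smooth function $F-\Delta(\varphi_*^2)$ vanishes on $\overline{\Omega_+}$, which gives the second. □

We will use Markov's inequality [24]: on a closed ball $B$ of radius $r$,

$$\|\nabla p\|_{L^\infty(B)}\le2n^2r^{-1}\|p\|_{L^\infty(B)},\qquad p\in\mathbb P_n .\tag{9}$$

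By the interior ball condition, it holds with constant $Cn^2$ on any fixed bounded open set with smooth boundary.

Fix a small tubular neighborhood $U$ of $\overline{\Omega_+}$. In the analytic case, choose it so that $\varphi_*$ is analytic near $\overline U$. Define

$$e_n=\min_{p\in\mathbb P_n}\|\varphi_*-p\|_{C^2(\overline U)} .$$

**Theorem 1.** *We have $e_n=O(n^{-k})$ for every $k$. For analytic data, $e_n\le Ce^{-cn}$.*

**Proof.** In the maximum norm, the first assertion is Jackson's theorem on a cube. The second is the Bernstein–Walsh–Siciak theorem [25]: a function analytic near a compact subset of $\mathbb R^d$ is approximated on it by polynomials at a geometric rate. Let $p_n$ be these approximants. Apply Markov's inequality twice to $p_{j+1}-p_j$ and sum over $j\ge n$ to obtain the bounds in $C^2$. □

In particular, we may assume $e_n\le\Lambda^{-8}$.

### 2.3. Error decomposition

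Fix a pilot of order $n$, and let $\Omega_n=\{x\in\mathbb R^d:\operatorname{dist}(x,\Omega_+)\le5\sqrt d\,n^{-2}\}\subset U$.

**Lemma 2.** *The function $\chi$ equals $1$ within distance $n^{-2}/2$ of $\Omega_+$ and vanishes outside $\Omega_n$. The basis $q$ exists, and $p=\theta\cdot q$ satisfies*

$$\|p\|_{C^j(\Omega_n)}\le Cn^{2j}|\theta|\quad(j=0,1,2),\qquad\|\varphi_*p\|_{L^2(\Omega_+)}^2\ge cn^{-6d-6}|\theta|^2 .\tag{10}$$

**Proof.** By Definition 1, $\varphi_*>n^{-3}$ on $X$, and $X$ contains every point of $Z_n$ at which $\varphi_*>2n^{-3}$. By (8), it therefore contains every grid point of $\Omega_+$ at distance at least $Cn^{-3}$ from $\partial\Omega_+$. The interior ball condition now shows that each point of $\overline{\Omega_+}$ is within $Cn^{-3}$ of $X$. The assertions about $\chi$ follow from the supports of the splines.

Let $p\in\mathbb P_n$ and $M=\|p\|_{L^\infty(\Omega_+)}$. Markov's inequality gives $|\partial^\alpha p|\le(Cn^2)^{|\alpha|}M$ on $\overline{\Omega_+}$. Expanding about a nearest point of $\overline{\Omega_+}$, we obtain

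$$\|p\|_{C^j(\Omega_n)}\le Cn^{2j}M,\qquad j=0,1,2.$$

Take $x'\in X$ within $Cn^{-3}$ of a maximum point of $|p|$. Then $|p(x')|\ge(1-C/n)M\ge M/2$. Hence the discrete form is definite. Since $\#X\le Cn^{3d}$,

$$M/2\le|\theta|\le Cn^{3d/2}M .$$

This proves the first estimate. A ball of radius $cn^{-3}$ about $x'$ lies in $\Omega$, and on it $\varphi_*\ge n^{-3}/2$ and $|p|\ge M/4$. Thus $\|\varphi_*p\|_{L^2(\Omega_+)}^2\ge cn^{-3d-6}M^2$, which proves the second. □

Let $\theta_*$ be the coefficient vector of a polynomial attaining $e_n$. Write

$$t=|\theta-\theta_*|,\qquad\eta=\varphi_\theta-\varphi_*,\qquad\omega=\|\eta\|_{C^2(\Omega_n)}\le Cn^4(t+e_n).\tag{11}$$

With $\Gamma_\theta=\Omega\cap\partial\{v_\theta>0\}$ and the Hausdorff distance $d_H$, the total error is

$$\mathcal E(\theta)=\|u_\theta-u\|_{W^{1,\infty}(\Omega)}+d_H(\Gamma_\theta,\Gamma).$$

**Lemma 3.** *Suppose $t\le\Lambda^{-3}$. Then $v_\theta=[\varphi_\theta]_+^2$ and $\nabla_\theta v_\theta=2[\varphi_\theta]_+q$ on $\overline\Omega\cap\Omega_n$, and both vanish in the rest of $\Omega$. Moreover,*

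$$\mathcal E(\theta)\le Cn^4\big(\underbrace{e_n}_{\text{approximation}}+\underbrace{|\theta-\theta_*|}_{\text{sampling and optimization}}\big).$$

**Proof.** By (11), $\omega=o(n^{-2})$. Suppose $x\in\overline\Omega\cap\Omega_n$ and $\varphi_\theta(x)\ge0$. Then $\varphi_*(x)\ge-\omega$, so $x$ is within $C\omega$ of $\Omega_+$ by (8). Hence $\chi=1$ near $x$. This proves the two formulas.

Since $y\mapsto[y]_+$ is Lipschitz, $\|v_\theta-w\|_{W^{1,\infty}(\Omega)}\le C\omega$. At a point of $\Gamma_\theta$ we have $\varphi_\theta=0$, so the point is within $C\omega$ of $\Gamma$. Conversely, $\varphi_\theta$ changes sign on the normal segment of length $C\omega$ centered at any point of $\Gamma$. □

### 2.4. Statistical error

For independent uniform samples $x\in\Omega$ and $y\in\partial\Omega$, define

$$G(\theta)=|\Omega|\big[(F-\Delta v_\theta)\nabla_\theta v_\theta\big](x)+|\partial\Omega|\big[(v_\theta-h_0)(2\Lambda\nabla_\theta v_\theta-\partial_\nu\nabla_\theta v_\theta)\big](y).\tag{12}$$

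The derivative of $[\,\cdot\,]_+$ at zero is taken to be zero. For $t\le\Lambda^{-3}$, Green's formula gives $\mathbb EG(\theta)=\nabla_\theta\mathcal J_n(v_\theta)$.

The residual $F-\Delta w$ does not vanish on the contact set. However, the last neuron is inactive there, and this removes the noise.

**Lemma 4.** *Suppose $t\le\Lambda^{-3}$. Then $R=F-\Delta(\varphi_\theta^2)$ satisfies $|R|\le C\omega$ on $\Omega_+\cup\{x\in\Omega:v_\theta(x)>0\}$, and every sample satisfies*

$$|G(\theta)|\le\Lambda^2(t+e_n).$$

**Proof.** We have

$$R=F-\Delta(\varphi_*^2)-\Delta(2\varphi_*\eta+\eta^2).\tag{13}$$

On the stated set, $[-\varphi_*]_+\le\omega\le1$. Thus (8) gives $|R|\le C\omega$. On $\partial\Omega$ we have $\varphi_\theta>0$ and $v_\theta-h_0=2\varphi_*\eta+\eta^2=O(\omega)$. By (10), $|q|\le C$ and $|\nabla q|\le Cn^2$ on $\Omega_n$. Lemma 3 now gives $|G|\le C\Lambda\omega$, and (11) completes the proof. □

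### 2.5. Optimization error

**Lemma 5.** *If $t\le\Lambda^{-3}$, then*

$$\mathbb EG(\theta)\cdot(\theta-\theta_*)\ge\Lambda^{-1}t^2-\Lambda^5e_n^2 .$$

**Proof.** Put $\psi=(\theta-\theta_*)\cdot q$, $\tilde z=\nabla_\theta v_\theta\cdot(\theta-\theta_*)$ and $z=2[\varphi_*]_+\psi$. By Lemma 3, the left-hand side is

$$\int_\Omega R\tilde z+\int_{\partial\Omega}(v_\theta-h_0)(2\Lambda\tilde z-\partial_\nu\tilde z).$$

We first linearize this expression. By (10), $|z|\le Ct$ and $|\tilde z-z|\le C\omega t$ on $\overline\Omega$. Both $z$ and $\tilde z$ vanish in $\Omega$ outside the set in Lemma 4. Since $\|\eta-\psi\|_{C^2(\Omega_n)}\le e_n$, formula (13) gives $R=-\Delta z+O(\omega^2+e_n)$ on $\Omega_+$. Therefore

$$\int_\Omega R\tilde z=-\int_{\Omega_+}z\Delta z+O\big((\omega^2+e_n)t\big).$$

On $\partial\Omega$ we have $|v_\theta-h_0|\le C\omega$ and

$$v_\theta-h_0=z+O(\omega^2+e_n),\qquad|\partial_\nu z|\le Cn^2t,\qquad|\partial_\nu(\tilde z-z)|\le Cn^2\omega t .$$

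Because $z=0$ on $\Gamma$, Green's formula on $\Omega_+$ has no free boundary term. Altogether,

$$\mathbb EG(\theta)\cdot(\theta-\theta_*)=Q+O\big(\Lambda(\omega^2+e_n)t\big),\tag{14}$$

where

$$Q=\int_\Omega|\nabla z|^2+\int_{\partial\Omega}(2\Lambda z^2-2z\partial_\nu z).$$

We next bound $Q$ from below. By (10),

$$\|z\|_{L^2(\Omega)}^2\ge cn^{-6d-6}t^2,\qquad\|\partial_\nu z\|^2_{L^2(\partial\Omega)}\le Cn^4t^2\le Cn^{6d+10}\|z\|^2_{L^2(\Omega)} .$$

The inequalities of Young and Friedrichs give

$$
\begin{aligned}
Q&\ge\|\nabla z\|_{L^2(\Omega)}^2+\Lambda\|z\|^2_{L^2(\partial\Omega)}-\Lambda^{-1}\|\partial_\nu z\|^2_{L^2(\partial\Omega)}\\
&\ge(c-C/n)\|z\|^2_{L^2(\Omega)}\ge3\Lambda^{-1}t^2 .
\end{aligned}
$$

By (11), the remainder in (14) is at most $\Lambda^2(t^3+e_nt)$ in absolute value. Finally, $\Lambda^2t^3\le\Lambda^{-1}t^2$ and $\Lambda^2e_nt\le\Lambda^{-1}t^2+\Lambda^5e_n^2$. □

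The procedure $\mathrm{Refine}(n,a)$ builds the network (5) and performs

$$\theta_{k+1}=\theta_k-\tfrac12\Lambda^{-5}G(\theta_k),\qquad0\le k<K=4n\Lambda^6,\tag{15}$$

with fresh samples at each step. It returns $v_{\theta_K}$. If it is given an input for which $q$ does not exist, it returns zero.

**Theorem 2.** *If $a$ is a pilot of order $n$, then with probability at least $1-2n^{-2}$,*

$$|\theta_K-\theta_*|\le\Lambda^{-3}\qquad\text{and}\qquad\mathcal E(\theta_K)\le\Lambda^4(e^{-n}+e_n).$$

**Proof.** Write $t_k=|\theta_k-\theta_*|$. On $X$ we have $|\sqrt a-\varphi_*|\le\Lambda^{-9/2}$. Bessel's inequality gives

$$t_0\le Cn^{3d/2}(\Lambda^{-9/2}+e_n)\le\Lambda^{-4}.$$

Let $T$ be the first $k$ with $t_k>\Lambda^{-3}$. On $\{T>k\}$, Lemmas 4 and 5 give

$$
\begin{aligned}
\mathbb E[t_{k+1}^2\mid\theta_0,\dots,\theta_k]&\le t_k^2-\Lambda^{-5}(\Lambda^{-1}t_k^2-\Lambda^5e_n^2)+\tfrac12\Lambda^{-6}(t_k^2+e_n^2)\\
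&\le(1-\tfrac12\Lambda^{-6})t_k^2+2e_n^2 .
\end{aligned}\tag{16}
$$

Hence $\mathbb E\,t^2_{\min(K,T)}\le t_0^2+2Ke_n^2$. Since $e_n\le\Lambda^{-8}$,

$$\Pr(T\le K)\le\Lambda^6(t_0^2+2Ke_n^2)\le\Lambda^{-2}+8n\Lambda^{-4}\le n^{-2}.$$

Iterating (16) on the events $\{T>k\}$ also gives

$$\mathbb E[t_K^2\mathbf 1_{T>K}]\le e^{-2n}+4\Lambda^6e_n^2 .$$

With probability at least $1-2n^{-2}$, we therefore have $T>K$ and $t_K\le n(e^{-n}+2\Lambda^3e_n)$. Now apply Lemma 3. □

It remains to produce a pilot. The *coarse stage* minimizes (3) over the networks

$$v^\xi=\sum_{|i|_\infty\le n+1}\xi_iB_{n,i}.$$

It starts from $\xi=0$ and takes $n^{d+8}$ stochastic gradient steps of size $n^{-7}$. Each step estimates the integrals in (3) from one interior and one boundary sample, and then clips the coefficients to $[-n,n]$. The output $\bar v$ is the mean of the first $n^{d+8}$ iterates.

**Lemma 6.** *Let $r=n^{-1/(2d+4)}$. With probability at least $1-Cn^{-1/2}$, the mean of $\bar v$ over every cube of side $r$ in $\Omega$ differs from the value of $w$ at its center by at most $Cr$.*

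**Proof.** For $v\in H^1(\Omega)$ and $z=v-w$, Green's formula and (2) give

$$\mathcal L_n(v)-J(w)=\frac12\int_\Omega|\nabla z|^2+\int_\Omega(\lambda v+n[-v]_+^2)+\int_{\partial\Omega}(z\partial_\nu w+nz^2).\tag{17}$$

The function $\lambda$ is bounded by Lemma 1. The second integrand is at least $-\lambda^2/(4n)$, and the third is at least $nz^2/2-C/n$. Hence

$$c\|v-w\|^2_{H^1(\Omega)}\le\mathcal L_n(v)-J(w)+C/n .$$

Let $\xi_i^*=[\varphi_*(i/n)]_+^2$. These coefficients lie in $[-n,n]$, and $|\xi^*|^2\le Cn^d$. The splines reproduce affine functions and $[\varphi_*]_+^2$ is $C^{1,1}$, so $\|v^{\xi^*}-w\|_{C^1(\overline\Omega)}\le C/n$. By (17), $\mathcal L_n(v^{\xi^*})\le J(w)+C/n$.

The loss is convex in $\xi$. At most $4^d$ splines are nonzero at a point, so the sampled gradients are bounded by $Cn^3$. For $k$ projected steps of size $\gamma$ from zero, with unbiased gradients bounded by $M$, the averaged iterate has expected excess loss at most $|\xi^*|^2/(2\gamma k)+\gamma M^2/2$ over any feasible $\xi^*$ [26]. Here this bound is $C/n$.

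It follows that $\mathbb E\|\bar v-w\|_{L^2}^2\le C/n$. With probability at least $1-Cn^{-1/2}$, we thus have $\|\bar v-w\|_{L^2}\le n^{-1/4}$. The error of a cube mean is then at most $r^{-d/2}n^{-1/4}+Cr\le Cr$. □

### 2.6. Main theorem

We refine twice. A first pass of low degree produces the pilot for the second, which keeps the exponent of the cost linear in $d$.

**Algorithm 1** (input: $n$).

1. Run the coarse stage and obtain $\bar v$.
2. Put $n_1=\lfloor n^{1/\kappa}\rfloor$ with $\kappa=10(6d+11)(2d+4)$. For $x\in Z_{n_1}$, let $a(x)$ be the mean of $\bar v$ over the cube with center $x$ and side $r=n^{-1/(2d+4)}$.
3. Compute $v^{(1)}=\mathrm{Refine}(n_1,a)$.
4. Compute $v_\theta=\mathrm{Refine}(n,v^{(1)}|_{Z_n})$, and return $u_\theta=g+v_\theta$.

**Theorem 3.** *Under Assumption 1, there are $c,C,n_0>0$, depending on $d$ and the problem, such that the following holds for $n\ge n_0$. Algorithm 1 uses at most $Cn^{38d+67}$ operations, including samples, and its network satisfies (6). With probability at least $1-Cn^{-c}$,*

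$$\|u_\theta-u\|_{W^{1,\infty}(\Omega)}+d_H(\Gamma_\theta,\Gamma)\le Cn^{24d+44}(e^{-n}+e_n).\tag{18}$$

*This remains true after the replacement (7). In particular, accuracy $\epsilon$ is reached, with probability tending to one as $\epsilon\to0$, at the following costs.*

*(i) For $C^\infty$ data, the cost is $O(\epsilon^{-\delta})$ for every $\delta>0$.*

*(ii) For analytic data, the cost is $O(\log^{38d+67}(1/\epsilon))$, with depth $O(\log\log(1/\epsilon))$ and width $O(\log^{2d}(1/\epsilon))$.*

**Proof.** The choice of $n_1$ gives $r\le\Lambda(n_1)^{-10}$. So the cubes in step 2 lie in $\Omega$, and on the event of Lemma 6, $a$ is a pilot of order $n_1$.

By Theorem 2, with conditional probability at least $1-2n_1^{-2}$,

$$\|v^{(1)}-w\|_{L^\infty}\le\Lambda(n_1)^4(e^{-n_1}+e_{n_1}).$$

By Theorem 1, the right-hand side decays faster than every power of $n$. Thus $v^{(1)}|_{Z_n}$ is a pilot of order $n$, and a second application of Theorem 2 gives (18).

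On the event in Theorem 2, the function $\chi\varphi_\theta$ and its gradient are bounded by $C$ wherever it is positive in $\Omega$. The replacement (7) therefore changes $v_\theta$ by $O(e^{-n})$ in $W^{1,\infty}$. It does not change the positivity set.

Steps 1 and 2 cost $O(n^{2d+8})$ operations. Evaluating a pilot, finding $I$ and orthonormalizing the monomials cost $O(n^{5d})$. Each of the $4n^{36d+67}$ steps (15) costs $O(n^{2d})$, and the first pass is cheaper than the second.

Assertions (i) and (ii) now follow from Theorem 1, with $n=\lceil C\log(1/\epsilon)\rceil$ in the analytic case. □

**Remark.** The form (12) of the gradient matters. Suppose that we instead sample the integrals in (4) directly, as [6] does for its loss, with batches of size $N$. For $t\le\Lambda^{-3}$, each sampled gradient is unbiased and bounded by $\Lambda^2$, so the batch mean has second moment at most $2\Lambda^4(t^2+e_n^2+N^{-1})$. Then (16) holds with $e_n^2$ replaced by $e_n^2+N^{-1}$. For analytic data, taking $N=\lceil\Lambda^{10}\epsilon^{-2}\rceil$ in both passes gives accuracy $\epsilon$ at cost $\epsilon^{-2}$ times a power of $\log(1/\epsilon)$.

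## 3. Comparisons and examples

This section is analytical and reports no computations. We first show that standard approximation spaces cannot match Theorem 3, even with their best approximation.

Let $\mathcal S_N$ consist of the functions that are polynomials of degree at most $N$ on each component of $\Omega$ minus the union of some $N$ hyperplanes. For $N\ge3$ it contains all $\mathrm{ReLU}^3$ networks with one hidden layer of width $N$. It also contains all piecewise polynomials on straight-sided simplicial meshes covering $\Omega$ with at most $N/(d+1)$ local coefficients in total. The mesh may be anisotropic, and both the mesh and the degrees may be adapted to $u$. Elements curved along $\Gamma$ are not included.

**Theorem 4.** *For every problem satisfying Assumption 1, and for $\bar u=u$ or $\bar u=u-g$,*

$$\inf_{v\in\mathcal S_N}\|\bar u-v\|_{L^2(\Omega)}\ge cN^{-(d+4)(d+6)} .$$

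**Proof.** For $x_0\in\Gamma$, let $\mu$ be the unit normal pointing into $\Omega_+$. For small $\tau$, let $\ell(v)$ be the mean over $x\in B_\tau(x_0)$ of

$$\tau^{-2}\big[v(x+3\tau\mu)-3v(x+\tau\mu)+3v(x-\tau\mu)-v(x-3\tau\mu)\big].$$

This is a third difference, so

$$|\ell(v)|\le C\tau^{-2-d/2}\|v\|_{L^2(\Omega)},\qquad|\ell(v)|\le C\tau\|D^3v\|_{L^\infty(B_{4\tau}(x_0))},\tag{19}$$

where the second bound applies to $v\in C^3(B_{4\tau}(x_0))$.

Put $s=\mu\cdot(x-x_0)$. Lemma 1 gives $w=|\nabla\varphi_*(x_0)|^2[s]_+^2+O(\tau^3)$ on $B_{4\tau}(x_0)$. For $|s|\le\tau$, the bracket applied to $[s]_+^2$ equals $6\tau^2-2s^2\ge4\tau^2$. Since $g$ is smooth, we obtain, uniformly in $x_0$ and small $\tau$,

$$\ell(\bar u)\ge c_0>0.\tag{20}$$

We now choose $x_0$ away from the hyperplanes of a given $v\in\mathcal S_N$. Near a point of $\Gamma$ farthest from the origin, after a rotation, $\Gamma$ is a graph $x_d=\gamma(x')$ over a ball, with $|\nabla\gamma|\le1$ and $\gamma$ uniformly concave. On this graph, the signed distance to a hyperplane with unit normal $(\alpha',\alpha_d)$ is

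$$\alpha'\cdot x'+\alpha_d\gamma(x')-\beta .$$

If $|\alpha_d|\ge1/2$, its second derivative in $x_1$ is bounded away from zero. Otherwise its derivative in the direction of $\alpha'$ is at least $(\sqrt3-1)/2$. In both cases, the part of the graph within distance $r$ of the hyperplane has area at most $C\sqrt r$. With $r=cN^{-2}$, there is therefore $x_0\in\Gamma$ such that $v$ is a single polynomial on $B=B_r(x_0)\subset\Omega$.

We may assume $\|\bar u-v\|_{L^2}\le1$. By (9), each derivative costs a factor $CN^4$ on $B$. In particular, $|v|$ exceeds half of its maximum on a subset of $B$ of measure at least $cN^{-4d}$. Hence

$$\|v\|_{L^\infty(B)}\le CN^{2d},\qquad\|D^3v\|_{L^\infty(B)}\le CN^{2d+12}.$$

Take $\tau=cN^{-2d-12}$ with $c$ small. Then (19) and (20) give $\ell(\bar u-v)\ge c_0/2$, and so $\|\bar u-v\|_{L^2}\ge c\tau^{2+d/2}$. □

**Example 1 (a paraboloid).** Let $\Omega$ be the unit ball, $f=0$ and $g=-|x|^2/(2d)$, so that $F=1$. For $\rho\in[1/4,1/2]$, let

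$$u_\rho(x)=g(x)+\frac1d\int_\rho^{\max\{|x|,\rho\}}(s-\rho^ds^{1-d})\,ds .$$

This function solves (1) with a constant boundary value, and its contact set is the ball of radius $\rho$. Thus Theorem 3(ii) applies. In contrast, every linear space $V\subset L^2(\Omega)$ of dimension $N$ satisfies

$$\max_\rho\operatorname{dist}_{L^2}(u_\rho,V)\ge cN^{-3-d/2}.\tag{21}$$

This is the familiar obstruction caused by a moving singularity [27].

To prove (21), take $\rho_j=1/4+j/(4N)$ for $0\le j\le N$. Let $\ell_j$ be the functional above at the point $(\rho_j,0,\dots,0)$, with $\tau=c/N$ and $c$ small. Then $\ell_j(u_{\rho_j})\ge c_0$, while $|\ell_j(u_{\rho_k})|\le C\tau$ for $k\ne j$.

The projections $v_k$ of $u_{\rho_k}$ onto $V$ satisfy a relation $\sum_k\beta_kv_k=0$. Normalize it so that $\beta_j=1=\max_k|\beta_k|$ for some $j$. Then

$$\ell_j\Big(\sum_k\beta_k(u_{\rho_k}-v_k)\Big)\ge c_0-CN\tau\ge c_0/2,$$

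and (19) gives (21). Hence no linear model with features independent of the boundary value converges exponentially, uniformly on this family.

**Example 2 (generic boundary values).** Let $d\le4$, let Assumption 1(a) hold, and let $F$ be a positive constant. This covers a uniformly loaded membrane pressed onto a flat plate. Consider the boundary values $h+s$, $s>0$. For such a monotone family, Figalli, Ros-Oton and Serra [28] proved that the free boundary has no singular points for almost every $s$. Theorems 3 and 4 therefore hold for almost every $s$ at which contact occurs.

**Example 3 (bilateral problems).** Impose $0\le w\le k$, where $k>0$ is smooth near $\overline\Omega$, and analytic in the analytic case. Assume 1(a) and $h_0<k$ on $\partial\Omega$. Now let $\Omega_+=\{0<w<k\}$. Suppose that the free boundary is nonempty and regular, with $F>0$ on its lower part and $\Delta k-F>0$ on its upper part.

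Let $S(y)=3y^2-2y^3$ on $[0,1]$, extended by $0$ on the left and $1$ on the right. It consists of four neurons:

$$S(y)=3[y]_+^2-2[y]_+^3+3[y-1]_+^2+2[y-1]_+^3 .$$

Modify Algorithm 1 as follows.

- Add $n\int_\Omega[v-k]_+^2$ to (3).
- Take $X=\{x\in Z_n:2n^{-6}<a(x)<k(x)-2n^{-6}\}$.
- In $\theta_0$, replace $\sqrt a$ by $S^{-1}(a/k)$, computed by bisection to accuracy $\Lambda^{-5}$.
- Take $v_\theta=kS(\chi\varphi_\theta+\chi_1)$. Here $\chi_1$ is the sum of $B_{n^2,i}$ over those $i\notin I$ for which $i/n^2\in Z_n$ and $a(i/n^2)>k(i/n^2)/2$.

Then the error and cost bounds of Theorem 3 hold, with $\Gamma_\theta=\Omega\cap\partial\{0<v_\theta<k\}$. We check the steps that change.

*Lemma 1.* The map $y\mapsto y\sqrt{3-2y}$ is an analytic diffeomorphism near zero, and $S(1-y)=1-S(y)$. Apply the proof of Lemma 1 to $w$ near the lower free boundary and to $k-w$ near the upper one. We obtain $w=kS(\varphi_*)$, where $\varphi_*$ crosses $0$ and $1$ transversally. Extend it so that it is below $0$ inside the lower contact set and above $1$ inside the upper one.

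*Lemmas 2 and 3.* On $X$ we have $S'(\varphi_*)\ge cn^{-3}$, so (10) holds with the weight $kS'(\varphi_*)$ in place of $\varphi_*$. For $i\notin I$, the support of $B_{n^2,i}$ misses $\overline{\Omega_+}$, which contains $\partial\Omega$. If this support meets $\Omega$, it thus lies in one of the two contact sets, and the pilot identifies which. Hence $\chi_1=1-\chi$ on the upper contact set and $\chi_1=0$ in the rest of $\Omega$. For $t\le\Lambda^{-3}$, it follows that $v_\theta=kS(\varphi_\theta)$ on $\Omega\cap\Omega_n$ and $v_\theta=w$ elsewhere in $\Omega$.

*Lemmas 4 and 5.* Use $R=F-\Delta\big(k(3\varphi_\theta^2-2\varphi_\theta^3)\big)$ and $z=kS'(\varphi_*)\psi$. The function $S'$ is Lipschitz and vanishes outside $(0,1)$, and $z=0$ on both free boundaries. Taylor expansion of the cubic gives the same remainders, so (14) and the bound on $Q$ are unchanged.

*Theorem 2 and Lemma 6.* The inverse of $S$ on $[0,1]$ is Hölder continuous with exponent $1/2$, which gives the same bound on $t_0$. The second integrand in (17) becomes

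$$\lambda(v-w)+n[-v]_+^2+n[v-k]_+^2 .$$

It is again at least $-\lambda^2/(4n)$, because $\lambda\ge0$ where $w=0$, $\lambda\le0$ where $w=k$, and $\lambda=0$ elsewhere. The remaining steps are unchanged.

## 4. Conclusion

For obstacle problems satisfying Assumption 1, we have bounded the approximation, statistical and optimization errors of a neural network method together. With analytic data, the total cost is polynomial in the number of correct digits. Finite elements on straight-sided meshes and shallow $\mathrm{ReLU}^3$ networks need exponentially many unknowns in that number. The gain comes from training the weights inside the last neuron, whose switching surface converges to the free boundary.

We have not proved such a result for singular free boundaries, for simultaneous training of all layers, or in finite precision. These questions, and the reduction of the exponents to a practical size, are left for future work.
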